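# Beyond pairwise comparison: optimal Euclidean descriptors for multilinear Gromov-Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searching and learning from shape data become simple once each shape is summarized by a vector. We determine how accurately such vectors can reproduce the multilinear Gromov-Wasserstein distances, including the chiral distance CGW, as well as the Procrustes-Wasserstein and classical Gromov-Wasserstein distances. We consider a class of solid shapes that contains the convex bodies of controlled size and eccentricity. For each of these distances $D$ we construct a map $\Phi$ into a Hilbert space, using neither alignments nor couplings, with
$$D(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le C\,D(\mu,\nu)\sqrt{\log(e+1/D(\mu,\nu))}.$$
The logarithmic factor is optimal whenever the invariance group contains a circle, and it can be removed otherwise. For CGW in the plane, finitely many explicit random features achieve the optimal distortion at any given resolution. Finally, we prove that planar shape space is snowflake universal: every finite metric with strict triangle inequalities is proportional to the matrix of squared CGW distances between smooth convex perturbations of a disc.

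## 1 Introduction

Collections of shapes, such as libraries of molecules or sets of cell outlines, are often too large to be compared pair by pair. Each shape is then summarized once by a vector, called a descriptor, and all searches and statistics are run on the vectors. Soubrier, Woollard, Warren and Dao Duc [24] recently introduced distances that compare shapes up to a prescribed group without aligning them, and that can tell a shape from its mirror image. Every pair still requires a non-convex optimization. The same holds for Procrustes distances, even in the planar case where an exact algorithm is known [8]. Can the pairwise optimization be removed altogether, and how much of the distance must be lost?

To state the problem, we represent shapes by centered probability measures on $\mathbb R^d$, $d\ge2$. Let $\Pi(\mu,\nu)$ be the set of couplings and $W_2$ the quadratic Wasserstein distance. For a closed group $G\subset O(d)$, the *Procrustes-Wasserstein distance* is $\mathrm{PW}_G(\mu,\nu)=\min_{g\in G}W_2(g_\sharp\mu,\nu)$. For a finite family $(m)$ of multilinear forms of degrees $n(m)$, the *multilinear Gromov-Wasserstein distance* of [24] is given by
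$$\mathrm{GW}_{(m)}(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}\sum_m\int\big(m(\mathbf x)-m(\mathbf y)\big)^2\,d\pi^{\otimes n(m)}.$$
Using $|x_1-x_2|^2$ in place of the forms gives the classical distance $\mathrm{GW}_2$ [20]. We look for a map $\Phi$, computed from one shape at a time, such that $\|\Phi(\mu)-\Phi(\nu)\|$ is comparable to the distance.

Without invariance, much is known. Under bounds on the densities, $W_2$ is comparable to a negative Sobolev norm [19, 22], and embeddings of larger sets of measures are studied in [10, 18]. In the other direction, Andoni, Naor and Neiman [4] proved that the Wasserstein space over $\mathbb R^3$ contains the square root of every finite metric, with distortion arbitrarily close to 1. Their construction uses discrete measures and needs the third dimension.

With invariance, the lower bounds of [20] and the linearization of [7] provide surrogates for Gromov-Wasserstein distances, but to our knowledge no two-sided estimate of optimal order is known. Bi-Lipschitz invariant theory [5, 9] treats quotients of Euclidean spaces by finite groups and by particular infinite groups. The closest quantitative results concern flat tori of dimension $L$. These can require Euclidean distortion of order $\sqrt L$ [16], and they always embed with distortion $O(\sqrt{L\log L})$ [2], a bound that improves on [15].

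In this paper we find the optimal accuracy of a descriptor for all the distances above, in every dimension. Section 2 reduces each distance, on a class of solid shapes, to the distance between orbits of a compact group in a Hilbert space. Section 3 constructs a descriptor that distorts a distance $\delta$ by at most $C\sqrt{\log(e+1/\delta)}$, together with a sampled version. Section 4 shows that no descriptor does better when the group contains a circle, and proves the universality of planar shape space. The shapes used there are Euclidean up to constants for $W_2$, so the obstruction comes from the invariance alone.

## 2 Shape distances and their Hilbertian structure

Proofs for this section are in Supplementary A.

### 2.1 Distances and shapes

Following [24], a form is *non-degenerate* if, for some slot, inserting a non-zero vector in that slot never gives the zero form.

**Definition 1.** A *shape distance* $D$ with group $G$ is one of the following pseudo-distances on centered, compactly supported probability measures:

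- $\mathrm{GW}_{(m)}$, where some form of the family is non-degenerate and $G$ is the group of linear maps preserving all the forms;
- $\mathrm{PW}_G$, for a closed subgroup $G\subset O(d)$;
- $\mathrm{GW}_2$, with $G=O(d)$.

We say that $G$ *contains a circle* if it has a closed subgroup isomorphic to $SO(2)$.

**Example 1.** The distances IGW, DGW and CGW of [24] correspond to the families $(\langle\cdot,\cdot\rangle)$, $(\det)$ and $(\sqrt t\,\langle\cdot,\cdot\rangle,\sqrt{1-t}\,\det)$ with $0<t<1$. Their groups $O(d)$, $SL(d)$ and $SO(d)$ contain circles. The group $O(1,1)$ of the planar form $x^1y^1-x^2y^2$ does not.

**Definition 2.** Let $R\ge1$. A centered probability measure with density $f$ is *$R$-regular* if there is a positively homogeneous, $R$-Lipschitz function $p$ on $\mathbb R^d$, with $p(x)\ge|x|/R$, such that
$$1/R\le f\le R\ \text{ on }\{p\le1\},\qquad f=0\ \text{ elsewhere}.$$
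We write $\mathcal S_R$ for the set of these measures.

For a suitable $R$, this class contains the uniform measures on all centered convex bodies lying between two given concentric balls. It also contains star-shaped solids with Lipschitz radial functions, and images of bounded contrast.

### 2.2 Reduction to a compact group

Let $\mathcal N_R$ be the set of centered probability measures in the ball of radius $R$ whose second-moment matrix satisfies $\tilde\Sigma^\mu\succeq I/R$. Each $\mathcal S_R$ lies in some $\mathcal N_{R'}$. The first lemma extends a comparison known for IGW [25].

**Lemma 1.** For measures supported in the ball of radius $R$, we have $D\le CW_2$. For $\mu,\nu\in\mathcal N_R$, there is $g\in G$ with $\|g\|,\|g^{-1}\|\le C$ and $W_2(g_\sharp\mu,\nu)\le CD(\mu,\nu)$.

Let $\mathcal H$ be the dual of the Sobolev space $H^1(\mathbb R^d)$, with norm $|\cdot|$. The group $O(d)$ acts on it by linear isometries.

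**Lemma 2.** For $\mu,\nu\in\mathcal S_R$, we have $C^{-1}W_2(\mu,\nu)\le|\mu-\nu|\le CW_2(\mu,\nu)$.

For a closed subgroup $K\subset O(d)$, set
$$\mathcal A=\{x\in\mathcal H:\ |x|\le1,\ \ |gx-x|\le\|g-I\|\text{ for all }g\in K\},\qquad r(x,y)=\min_{g\in K}|x-gy|.$$
The set $\mathcal A$ is convex and $K$-invariant.

**Proposition 1.** There are a closed group $K\subset O(d)$, conjugate to a maximal compact subgroup of $G$, and a map $\mu\in\mathcal S_R\mapsto x_\mu\in\mathcal A$ such that
$$C^{-1}D(\mu,\nu)\le r(x_\mu,x_\nu)\le CD(\mu,\nu).$$

When $G\subset O(d)$, the vector $x_\mu$ is a fixed multiple of $\mu$. For DGW, the shape is first made isotropic by a volume-preserving linear map.

## 3 Constructing alignment-free descriptors

Proofs for this section are in Supplementary B.

### 3.1 A descriptor for all scales

We describe $x$ by the law of a randomly rotated noisy copy of it, at every noise level. This is the observation model of multi-reference alignment [6].

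Let $dg$ be the Haar probability on $K$. Let $Z$ be white noise on $\mathcal H$, that is, a centered Gaussian process with $\mathbb E Z(a)Z(b)=\langle a,b\rangle$. For $\tau>0$, define
$$\ell_a=\exp\big(8\sqrt\tau\,Z(a)-32\tau|a|^2\big),\qquad u_\tau(x)=\Big(\int_K\ell_{gx}\,dg\Big)^{1/2}.$$
Thus $u_\tau(x)$ is a unit vector of $L^2(\mathbb P)$. We weight the noise levels using
$$F_x(\tau)=-\log\int_Ke^{-\tau|gx-x|^2}dg,\qquad w_\tau(x)=\Big(\frac{1+F_x(\tau)-F_x(\tau/2)}{\tau}\Big)^{1/2}.$$
All these quantities are $K$-invariant in $x$. The descriptor is
$$\Phi_0(x)=\big(w_\tau(x)\,u_{2\tau}(x)\big)_{\tau\ge1/2}\ \in\ L^2\big(d\tau/\tau;\,L^2(\mathbb P)\big).\tag{1}$$

Gaussians centered along an orbit were used for flat tori in [2, 15]. The increments of $F_x$ telescope across noise levels, as local volume ratios do in measured descent [17]. This telescoping produces the square root in the following bound.

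**Theorem 1.** Let $D$ be any shape distance and $R\ge1$. A constant multiple $\Phi(\mu)$ of $\Phi_0(x_\mu)$ satisfies, for all $\mu,\nu\in\mathcal S_R$,
$$D(\mu,\nu)\le\|\Phi(\mu)-\Phi(\nu)\|\le C\,D(\mu,\nu)\sqrt{\log\big(e+1/D(\mu,\nu)\big)},\tag{2}$$
where the right side is $0$ if $D(\mu,\nu)=0$. If $G$ contains no circle, another map into a Hilbert space satisfies (2) without the square-root factor.

For CGW, the map $\Phi$ is therefore rotation invariant and separates every chiral shape in $\mathcal S_R$ from its mirror image, by at least their CGW distance.

### 3.2 A descriptor with finitely many coordinates

To sample the descriptor, we replace $u_\tau$ by
$$v_\tau(x)=e^{F_x(8\tau)/2}\int_Ke^{4i\sqrt\tau\,Z(gx)}\,dg.$$
This is a normalized version of the group-averaged random Fourier features of [23].

**Algorithm 1** (descriptor at resolution $\delta$ with $J$ coordinates).

1. Set $T=\delta^{-3}$.
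2. Draw, once for all shapes, independent white noises $Z_1,\dots,Z_J$ and independent levels $\tau_1,\dots,\tau_J$ with density proportional to $1/\tau$ on $[1/2,T]$.
3. Given $\mu$, return $\Psi(\mu)=C_0\sqrt{\log(2T)/J}\,\big(w_{\tau_j}(x_\mu)\,v_{2\tau_j}(x_\mu)\big)_{j\le J}\in\mathbb C^J$, using $Z_j$ in coordinate $j$.

**Theorem 2.** There are constants $C_0,C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $n\ge2$ and $J\ge\delta^{-C}\log n$. For any $n$ shapes in $\mathcal S_R$, with probability at least $1-1/n$, all pairs satisfy
$$D(\mu,\nu)-C\delta\le\|\Psi(\mu)-\Psi(\nu)\|\le C\,\Gamma_\delta\,D(\mu,\nu)+C\delta.$$
Here $\Gamma_\delta=\log(1/\delta)$ in general, and $\Gamma_\delta=\sqrt{\log(1/\delta)}$ if $K$ is a circle. The latter case covers CGW, DGW and $\mathrm{PW}_{SO(2)}$ in the plane.

## 4 Limits of alignment-free descriptors

Proofs for this section are in Supplementary C.

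### 4.1 Convex shapes near a disc

For $z\in\mathbb C^B$, let
$$h_z(\alpha)=\sum_{k=1}^B2\sqrt k\,\mathrm{Re}(z_ke^{ik\alpha}),\qquad\Omega_z=\{\varrho e^{i\alpha}:\ \varrho\ge0,\ \varrho^2\le1+h_z(\alpha)\}.$$
For small $z$, this set has area $\pi$. Let $\mu_z$ be its uniform measure. Rotations act by $(U_\theta z)_k=e^{ik\theta}z_k$.

**Lemma 3.** There are absolute constants $C,\eta_0>0$, with $C\eta_0\le1/2$, such that the following holds. If $B^3|z|$ and $B^3|z'|$ are at most $\eta\le\eta_0$, then $\Omega_z$ is smooth and strictly convex, and
$$(1-C\eta)|z-z'|\le W_2(\mu_z,\mu_{z'})\le(1+C\eta)|z-z'|.$$

A single rotation angle moves the phases of $z$ along a curve in a high-dimensional torus. The next two theorems come from two choices of this curve.

### 4.2 Optimality of the descriptors

**Theorem 3.** Suppose that $G$ contains a circle. There are $R,c,\delta_0>0$, depending only on $D$, such that the following holds for $\delta\le\delta_0$. Let $\mathcal C$ be either

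- the set of uniform measures on convex bodies that belong to $\mathcal S_R$, or
- the set of centered, equally weighted $N$-point clouds in the ball of radius $2R$, for some $N\ge\delta^{-d-5}$.

For every map $\Phi$ from $\mathcal C$ to a Hilbert space, there are $\mu,\mu',\nu,\nu'\in\mathcal C$ with
$$D(\mu,\mu')\le\delta,\qquad D(\nu,\nu')\ge c\,\delta\sqrt{\log(1/\delta)},\qquad\|\Phi(\nu)-\Phi(\nu')\|\le4\,\|\Phi(\mu)-\Phi(\mu')\|.$$

The proof adapts the Fourier argument of Khot and Naor for flat tori [16]. No regularity of $\Phi$ is assumed.

**Corollary 1.** Suppose that $G$ contains a circle. If $D\le\|\Phi(\mu)-\Phi(\nu)\|\le\omega(D)$ on these convex bodies, with $\omega$ non-decreasing, then $\omega(\delta)\ge\frac c4\,\delta\sqrt{\log(1/\delta)}$ for all $\delta\le\delta_0$. Moreover, every embedding of the $N$-point clouds into a Hilbert space has distortion at least $c'\sqrt{\log N}$.

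Thus (2) has the optimal order at every small scale.

### 4.3 Universality of planar shapes

Call a metric $M$ on $\{1,\dots,n\}$ *strict* if $M_{ij}<M_{il}+M_{lj}$ for all distinct $i,j,l$. Every finite metric is a limit of strict ones.

**Theorem 4.** Let $d=2$, and let $D$ be a shape distance of the form $\mathrm{PW}_G$ or $\mathrm{GW}_{(m)}$ with $G\supset SO(2)$. Let $M$ be a strict metric on $n\ge3$ points and $\varepsilon>0$. There are $a>0$ and smooth strictly convex bodies, with radial functions within $\varepsilon$ of $1$ in $C^2$, whose uniform measures satisfy
$$D(\mu_i,\mu_j)^2=a\,M_{ij}\qquad\text{for all }i,j.$$
The set of all rotated copies of these measures, equipped with $W_2$, embeds in a Euclidean space with distortion at most $1+\varepsilon$.

**Corollary 2.** For these distances, no map from these convex bodies to a Banach space of non-trivial type, or to a CAT(0) space, is bi-Lipschitz.

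This excludes $L^p$ for $1<p<\infty$, as well as hyperbolic spaces. Theorem 4 concerns the quotient by rotations and makes no claim about the planar Wasserstein space itself.

## 5 Conclusion and discussion

On regular shapes, every non-degenerate multilinear Gromov-Wasserstein distance can be replaced by a Euclidean distance between descriptors. The loss is a constant if the group contains no circle. Otherwise it has exact order $\sqrt{\log(1/\delta)}$ at scale $\delta$. In particular, this order is the same for IGW and CGW, so sensitivity to chirality does not increase it.

Our upper bounds do not cover raw point clouds. The sampled descriptor is proved optimal only when $K$ is a circle, and it loses a further factor $\sqrt{\log(1/\delta)}$ for $SO(3)$. We have not optimized its number of coordinates or tested it numerically.

## Notation

- $C,c$ are positive constants that depend only on $D$ and $R$ and may change from line to line.
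- $|\cdot|$ is the norm of $\mathbb R^d$, $\mathbb C^B$ or $\mathcal H$.
- $\|\cdot\|$ is the operator norm of a matrix, or the norm of a descriptor.
- $\|m\|_F$ is the Euclidean norm of the coefficients of a form.

## A Proofs of Section 2

### Auxiliary results

**(A1)** [19] If $\mu,\nu$ have densities at most $M$ and are supported in a compact convex set $U$, then for $\varphi\in C^1$,
$$\Big|\int\varphi\,d(\nu-\mu)\Big|\le\sqrt M\,\|\nabla\varphi\|_{L^2(U)}\,W_2(\mu,\nu).$$
This follows by integrating $\nabla\varphi$ along the displacement interpolation, which stays in $U$ and has density at most $M$.

**(A2)** [22, Theorem 1] $W_2(\sigma,\mu)\le2\sup\{\int\varphi\,d(\mu-\sigma):\varphi\in C^1,\ \int|\nabla\varphi|^2d\sigma\le1\}$.

**(A3)** [1] Let $G$ be a Lie group with finitely many components and $K_0$ a maximal compact subgroup. Every compact subgroup is conjugate into $K_0$, and $G/K_0$ is diffeomorphic to a Euclidean space. Every manifold with a smooth proper $G$-action admits a smooth equivariant map to $G/K_0$.

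### Proof of Lemma 1

Changing one argument at a time and using independence, we get for any coupling $(X,Y)$
$$\|m(\mathbf X)-m(\mathbf Y)\|_{L^2}\le n\|m\|_FR^{n-1}\|X-Y\|_{L^2},\qquad n=n(m).$$
The cost of $\mathrm{GW}_2$ is Lipschitz on bounded sets. This gives $D\le CW_2$ in all cases.

The second claim is immediate for $\mathrm{PW}_G$. For centered measures, $\langle x_1,x_2\rangle-\langle y_1,y_2\rangle$ is orthogonal in $L^2(\pi^{\otimes2})$ to functions of a single pair $(x_i,y_i)$. Hence $\mathrm{GW}_2\ge2\,\mathrm{IGW}$, and it remains to treat $\mathrm{GW}_{(m)}$.

Let $(X,Y)\sim\pi$ be optimal. Let $P$ be the orthogonal projection of $L^2(\pi)$ onto the span of the coordinates of $X$. Write $PY=AX$ and $V=Y-AX$, where $A=\mathbb E[YX^T](\tilde\Sigma^\mu)^{-1}$ has norm at most $R^3$. For each form, $\Delta=m(\mathbf Y)-m(\mathbf X)$ has norm at most $D(\mu,\nu)$.

The projection $P^{\otimes n}$ maps $\Delta$ to $(m\circ A^{\times n}-m)(\mathbf X)$, whose norm is at least $R^{-n/2}\|m\circ A^{\times n}-m\|_F$. If $m$ is non-degenerate, say in its first slot, applying $I-P$ in that slot maps $\Delta$ to $m(V_1,Y_2,\dots,Y_n)$. Its squared norm is at least $R^{1-n}\,\mathbb E\|m(V,\cdot)\|_F^2\ge c\,\mathbb E|V|^2$. With $\Theta(A)=(m\circ A^{\times n(m)})_m$, we obtain
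$$\|V\|_{L^2}+\|\Theta(A)-\Theta(I)\|_F\le CD(\mu,\nu).$$

A matrix preserving a non-degenerate form is injective. So $G=\Theta^{-1}(\Theta(I))$ is closed in the space of all matrices and is contained in $GL(d)$. On $GL(d)$, the map $\Theta$ is an orbit map and has constant rank. By the constant rank theorem,
$$\operatorname{dist}(A,G)\le C\|\Theta(A)-\Theta(I)\|_F$$
near each point of $G$. By compactness, this holds with one constant on $\{\|A\|\le R^3\}$.

A point $g\in G$ nearest to $A$ lies in a fixed compact subset of $G$, so $g$ and $g^{-1}$ are bounded. Finally, $\|Y-gX\|_{L^2}\le\|V\|_{L^2}+R\|A-g\|\le CD(\mu,\nu)$. ∎

### Proof of Lemma 2

The upper bound is (A1). For the lower bound, let $\sigma=(\mu+\nu)/2$ and $p=\min(p_\mu,p_\nu)$. The density of $\sigma$ is at least $1/(2R)$ on its support $\Omega=\{p\le1\}$. The map $x\mapsto p(x/|x|)\,x$ is a bi-Lipschitz bijection of $\mathbb R^d$, with constants depending only on $R$, and it sends $\Omega$ to the unit ball.

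Let $\int|\nabla\varphi|^2d\sigma\le1$. Transporting the Poincaré inequality and the Sobolev extension theorem from the ball gives a function $\tilde\varphi$ with $\|\tilde\varphi\|_{H^1(\mathbb R^d)}\le C$ that differs from $\varphi$ by a constant on $\Omega$. Therefore
$$\int\varphi\,d(\mu-\sigma)=\frac12\int\tilde\varphi\,d(\mu-\nu)\le C|\mu-\nu|.$$
By (A2), $W_2(\sigma,\mu)\le C|\mu-\nu|$. The same holds for $\nu$, and the triangle inequality concludes. ∎

### Proof of Proposition 1

The group $G$ is compact or real algebraic, so it has finitely many components. As a closed subgroup of $GL(d)$, it acts properly on positive definite matrices by $\Sigma\mapsto g\Sigma g^T$. The bundle $G\to G/K_0$ has a contractible base, hence a smooth section. Composing this section with the map of (A3) gives a smooth $G$-valued map $s$ with
$$s(g\Sigma g^T)\in g\,s(\Sigma)K_0.$$
For compact $G$ we take $s=I$. For $SL(d)$ we take $s(\Sigma)=\Sigma^{1/2}/(\det\Sigma)^{1/(2d)}$.

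Choose $b\in GL(d)$ with $K=bK_0b^{-1}\subset O(d)$. Put $s_\mu=s(\tilde\Sigma^\mu)$ and $\hat\mu=(bs_\mu^{-1})_\sharp\mu$. Then $\widehat{g_\sharp\mu}$ lies in the $K$-orbit of $\hat\mu$. On each $\mathcal N_{R'}$, the matrix $\tilde\Sigma^\mu$ is $W_2$-Lipschitz and stays in a compact convex set of positive definite matrices. Hence $\mu\mapsto\hat\mu$ is $W_2$-Lipschitz there. With $g$ from Lemma 1,
$$\mathrm{PW}_K(\hat\mu,\hat\nu)\le W_2(\widehat{g_\sharp\mu},\hat\nu)\le CD(\mu,\nu).$$
Conversely, for every $k\in K_0$, invariance and Lemma 1 give
$$D(\mu,\nu)=D\big((ks_\mu^{-1})_\sharp\mu,(s_\nu^{-1})_\sharp\nu\big)\le CW_2\big((bkb^{-1})_\sharp\hat\mu,\hat\nu\big).$$

All the measures $\hat\mu$ lie in one class $\mathcal S_{R'}$. By Lemma 2, $\min_{g\in K}|\hat\mu-g\hat\nu|$ is comparable to $D(\mu,\nu)$, and $|g\hat\mu-\hat\mu|\le C\|g-I\|$. The densities are bounded, so $|\hat\mu|\le C$. We set $x_\mu=\hat\mu/C$. ∎

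## B Proofs of Section 3

### Auxiliary results

Throughout, $x,y\in\mathcal A$ and $r=r(x,y)\in(0,2]$. By invariance we assume $|x-y|=r$. We write $\xi=y-x$, $x_s=x+s\xi\in\mathcal A$ and $\Lambda_T=\log(eT)$.

Let $\mathbb E_{x,\tau}$ denote the mean for the probability on $K$ with density proportional to $e^{-\tau|gx-x|^2}$. The function $F_x$ is concave, with $F_x(0)=0$ and $F_x'(\tau)=\mathbb E_{x,\tau}|gx-x|^2\ge0$. Since
$$w_\tau(x)^2=\frac1\tau+\int_{1/2}^1F_x'(t\tau)\,dt,$$
the weight is continuous and decreasing in $\tau$, and
$$w_\tau(x)^2\ge1/\tau,\qquad F_x'(\tau)\le2w_\tau(x)^2.\tag{3}$$

**Lemma 4.** For $T\ge1$:

(a) $F_x(T)\le C\Lambda_T$, and hence $\tau w_\tau(x)^2\le C\Lambda_T$ for $\tau\le T$;

(b) $\int_{1/2}^Tw_\tau(x)^2\,d\tau\le C\Lambda_T$;

(c) $\int_{1/2}^T|w_\tau(x)-w_\tau(y)|^2\,d\tau/\tau\le C\Lambda_Tr^2$.

*Proof.* For $t\le1$, a volume argument covers $K$ by at most $(3/t)^{d^2}$ operator-norm balls of radius $t$ centered in $K$. These balls have equal Haar measure. Hence $F_x(T)\le Tt^2+d^2\log(3/t)$, and $t=T^{-1/2}$ gives (a).

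The integral in (b) telescopes. It is at most $\log(2T)+\int_{T/2}^TF_x(\tau)\,d\tau/\tau\le C\Lambda_T$.

For (c), differentiation and Cauchy-Schwarz give
$$|\partial_sF_{x_s}(\tau)|=2\tau\,\big|\mathbb E_{x_s,\tau}\langle gx_s-x_s,\,g\xi-\xi\rangle\big|\le4\tau r\sqrt{F'_{x_s}(\tau)}.$$
The square root is $\frac12$-Lipschitz on $[1,\infty)$ and $F'$ is non-increasing, so
$$|w_\tau(x)-w_\tau(y)|^2\le9\tau r^2\int_0^1F'_{x_s}(\tau/2)\,ds.$$
Integrate against $d\tau/\tau$ and apply (a) to $x_s$. ∎

**Lemma 5.** We have $\|u_\tau(x)-u_\tau(y)\|^2\le16\tau r^2$. Both $\phi=u$ and $\phi=v$ are unit vectors with real inner products, and they satisfy
$$\langle\phi_\tau(x),\phi_\tau(y)\rangle^2\le\exp\big(-4\tau r^2+12\tau F_x'(\tau)+12\tau F_y'(\tau)\big).\tag{4}$$

*Proof.* By Cauchy-Schwarz on $K$,
$$\langle u_\tau(x),u_\tau(y)\rangle\ge\int_K\mathbb E\sqrt{\ell_{gx}\ell_{gy}}\,dg=e^{-8\tau r^2},$$
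which gives the first claim.

For every $g$ we have $|gy-x|\ge r$ and $|gx-x|\le r+|gy-x|\le2|gy-x|$. Thus $8|gy-x|^2\ge4r^2+|gx-x|^2$, and
$$\int_Ke^{-8\tau|gy-x|^2}dg\le e^{-4\tau r^2-F_x(\tau)}.\tag{5}$$
The left side is symmetric in $x$ and $y$.

*The vectors $v$.* The Gaussian characteristic function gives
$$\langle v_\tau(x),v_\tau(y)\rangle=e^{(F_x(8\tau)+F_y(8\tau))/2}\int_Ke^{-8\tau|gy-x|^2}dg.\tag{6}$$
In particular these are unit vectors. Multiplying (5) by its symmetric version and using $F(8\tau)-F(\tau)\le7\tau F'(\tau)$ proves (4).

*The vectors $u$.* Put $S_a=\int_K\sqrt{\ell_{ga}}\,dg$. By Cauchy-Schwarz,
$$\langle u_\tau(x),u_\tau(y)\rangle^2\le\mathbb E\Big[u_\tau(x)^2\sqrt{S_y/S_x}\Big]\;\mathbb E\Big[u_\tau(y)^2\sqrt{S_x/S_y}\Big].\tag{7}$$
The first factor is the average over $h\in K$ of $\mathbb E[\ell_{hx}\sqrt{S_y/S_x}]$. Replacing $(x,y)$ by $(hx,hy)$ changes none of $S_x$, $S_y$, $F_x$ and $r$. It therefore suffices to bound the term $h=I$.

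Weighting by $\ell_x$ shifts $Z(a)$ to $Z(a)+8\sqrt\tau\langle a,x\rangle$. After a common factor is cancelled, this term equals $\mathbb E\sqrt{L_y/L_x}$, where
$$L_a=\int_K\exp\big(4\sqrt\tau\,Z(ga-x)-16\tau|ga-x|^2\big)\,dg.$$
The mean $\mathbb EL_y$ is the left side of (5). Let $\bar a=\mathbb E_{x,16\tau}(gx-x)$, so that $|\bar a|^2\le F_x'(16\tau)$. Jensen's inequality gives $L_x\ge\exp(-F_x(16\tau)+4\sqrt\tau\,Z(\bar a))$, and hence
$$\mathbb EL_x^{-1}\le\exp\big(F_x(16\tau)+8\tau F_x'(16\tau)\big).$$
By concavity of $F_x$,
$$\big(\mathbb E\sqrt{L_y/L_x}\big)^2\le\mathbb EL_y\;\mathbb EL_x^{-1}\le\exp\big(-4\tau r^2+23\tau F_x'(\tau)\big).$$
Inserting this bound and its symmetric version in (7) proves (4). ∎

For $\phi\in\{u,v\}$, define
$$I_T(\phi)=\int_{1/2}^T\big\|w_\tau(x)\phi_{2\tau}(x)-w_\tau(y)\phi_{2\tau}(y)\big\|^2\,\frac{d\tau}\tau.$$

**Lemma 6.** For $T\ge1$,
$$I_T(\phi)\le C\Lambda_Tr^2+2\int_{1/2}^Tw_\tau(x)^2\,\|\phi_{2\tau}(x)-\phi_{2\tau}(y)\|^2\,\frac{d\tau}\tau.\tag{8}$$
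If $\max(w_T(x),w_T(y))\le r/4$, then $I_T(\phi)\ge r^2/25$.

*Proof.* Inequality (8) follows from the triangle inequality and Lemma 4(c).

Since $w_1\ge1>r/4$, there is $\tau_*\in[1,T]$ with $\max(w_{\tau_*}(x),w_{\tau_*}(y))=r/4$. By (3), we have $\tau_*r^2\ge16$, and both $F_x'$ and $F_y'$ are at most $r^2/8$ on $[\tau_*,\infty)$. For $\tau\in[\tau_*/2,\tau_*]$, inequality (4) gives
$$\langle\phi_{2\tau}(x),\phi_{2\tau}(y)\rangle^2\le e^{-2\tau r^2}\le e^{-16}.$$
On this interval the larger of the two weights is at least $r/4$. Unit vectors satisfy $\|w\phi-w'\phi'\|^2\ge\max(w,w')^2(1-\langle\phi,\phi'\rangle^2)$. Hence $I_T(\phi)\ge\frac{\log2}{16}(1-e^{-16})\,r^2\ge r^2/25$. ∎

### Proof of Theorem 1

By Lemma 4(a), $w_\tau^2\le C\Lambda_\tau/\tau$ for $\tau\ge1$. So (1) is square integrable and the weights tend to $0$. Lemma 6 then gives $\|\Phi_0(x)-\Phi_0(y)\|\ge r/5$.

Take $T=\max(1,r^{-2})$. By (8), Lemma 5 and Lemma 4(b),
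$$I_T(u)\le C\Lambda_Tr^2+64r^2\int_{1/2}^Tw_\tau(x)^2\,d\tau\le C\Lambda_Tr^2.$$
The levels $\tau>T$ contribute at most $C\int_T^\infty\Lambda_\tau\tau^{-2}d\tau\le C\Lambda_Tr^2$. Therefore $\|\Phi_0(x)-\Phi_0(y)\|\le Cr\sqrt{\log(e+1/r)}$. The case $r=0$ follows from invariance, and Proposition 1 gives (2).

If $G$ contains no circle, the compact Lie group $K$ is finite. As in [5], map $x$ to the sorted list of the numbers $Z(gx)$, $g\in K$, viewed as an element of $L^2(\mathbb P;\mathbb R^{|K|})$. Sorting is 1-Lipschitz, so the images of $x$ and $y$ are at distance at most $\sqrt{|K|}\,r$. The entry $Z(x)$ of the first list faces some entry $Z(gy)$ of the second. The lists thus differ by at least $\min_g|Z(x-gy)|$. Each of these Gaussian variables has variance at least $r^2$. By a union bound, their minimum modulus exceeds $r/(2|K|)$ with probability at least $1/2$. The map is therefore bi-Lipschitz. ∎

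### Proof of Theorem 2

The kernel (6) equals $1$ on the diagonal, where its first derivatives vanish. So $\|\partial_\xi v_\tau(x)\|^2$ is the mixed derivative of its logarithm on the diagonal. Up to terms in a single variable, that logarithm is $\log\int e^{16\tau\langle x,gy\rangle}dg$. Hence
$$\|\partial_\xi v_\tau(x)\|^2=16\tau\,\mathbb E_{x,8\tau}\langle\xi,g\xi\rangle+256\tau^2\operatorname{Cov}_{x,8\tau}\big(\langle\xi,gx\rangle,\langle\xi,g^{-1}x\rangle\big).$$
Set $V_x(\tau)=\operatorname{Var}_{x,\tau}\big(\tfrac12\langle\xi,(g+g^{-1})x\rangle\big)$. Since $\operatorname{Cov}(a,b)\le\operatorname{Var}\frac{a+b}2$, integration along the segment gives
$$\|v_\tau(x)-v_\tau(y)\|^2\le16\tau r^2+256\tau^2\int_0^1V_{x_s}(8\tau)\,ds.$$
By (8) and Lemma 4(a),(b),
$$I_T(v)\le C\Lambda_T\Big(r^2+\sup_s\int_0^{16T}V_{x_s}(\tau)\,d\tau\Big).\tag{9}$$
For any $K$ we have $V_x\le r^2F_x'$, so $I_T(v)\le C\Lambda_T^2r^2$.

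Suppose now that $K=\{g_\theta\}$ is a circle. Decompose $\mathcal H=\bigoplus_{k\ge0}\mathcal H_k$, where $\frac12(g_\theta+g_{-\theta})$ acts on $\mathcal H_k$ as $\cos k\theta$. The density defining $\mathbb E_{x,\tau}$ is proportional to $\exp(2\tau\sum_k|x_k|^2\cos k\theta)$. For a density of this form, with non-negative summable coefficients, Ginibre's inequality [14] states that
$$\gamma_{kl}=\operatorname{Cov}_{x,\tau}(\cos k\theta,\cos l\theta)\ge0.$$
Using $2|\xi_k||x_k||\xi_l||x_l|\le|\xi_k|^2|x_l|^2+|\xi_l|^2|x_k|^2$, we obtain
$$V_x(\tau)=\sum_{k,l}\langle\xi_k,x_k\rangle\langle\xi_l,x_l\rangle\gamma_{kl}\le\sum_{k,l}|\xi_k|^2|x_l|^2\gamma_{kl}=\frac12\sum_k|\xi_k|^2\,\partial_\tau\mathbb E_{x,\tau}\cos k\theta.$$
Thus $\int_0^\infty V_x\le r^2$ at every base point, and (9) gives $I_T(v)\le C\Lambda_Tr^2$.

Take $T=\delta^{-3}$ with $\delta$ small. Lemma 4(a) gives $w_T\le\delta/4$, so $I_T(v)\ge(r^2-\delta^2)/25$ by Lemma 6. The quantity $C_0^{-2}\|\Psi(\mu)-\Psi(\nu)\|^2$ is an average of $J$ independent variables with mean $I_T(v)$. They are bounded by a fixed power of $1/\delta$, because $|v_{2\tau}(x)|\le e^{F_x(16T)/2}$. By Hoeffding's inequality, for $J\ge\delta^{-C}\log n$, the average is within $\delta^2$ of its mean except with probability $2/n^3$. A union bound over the pairs and Proposition 1 conclude. ∎

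## C Proofs of Section 4

### Proof of Lemma 3

Cauchy-Schwarz gives $\|h_z^{(j)}\|_\infty\le2B^{j+1}|z|$ for $j=0,1,2$. The radial function $\varrho=\sqrt{1+h_z}$ is thus within $C\eta$ of $1$ in $C^2$. The curvature has the sign of $\varrho^2+2\varrho'^2-\varrho\varrho''$, which is positive.

Put $\zeta=z'-z$, $z_s=z+s\zeta$ and $\varrho_s=\sqrt{1+h_{z_s}}$. For smooth $\varphi$, polar coordinates give
$$\frac d{ds}\int\varphi\,d\mu_{z_s}=\frac1{2\pi}\int_0^{2\pi}\varphi\big(\varrho_s(\alpha)e^{i\alpha}\big)\,h_\zeta(\alpha)\,d\alpha.\tag{10}$$
The polynomial $P(w)=\sum_k\zeta_kw^k/\sqrt k$ satisfies
$$\frac1\pi\int_{|w|\le a}|P'|^2=\sum_k|\zeta_k|^2a^{2k},\qquad\frac d{d\alpha}\operatorname{Im}P(e^{i\alpha})=\frac{h_\zeta(\alpha)}2.$$

*Upper bound.* On $\Omega_{z_s}$, consider the Lipschitz function $\psi_s(w)=\operatorname{Im}P(w/\varrho_s(\arg w))$ and the field $b_s=(\partial_2\psi_s,-\partial_1\psi_s)$. By Stokes' formula, $\int\nabla\varphi\cdot b_s\,d\mu_{z_s}=\frac1\pi\oint\varphi\,d\psi_s$, which is the right side of (10). So $(\mu_{z_s},b_s)$ solves the continuity equation, and $W_2(\mu_z,\mu_{z'})\le\int_0^1\|b_s\|_{L^2(\mu_{z_s})}ds$ by [3, Theorem 8.3.1]. The map $w\mapsto w/\varrho_s(\arg w)$ sends $\Omega_{z_s}$ onto the unit disc and has differential $I+O(\eta)$. Each of these norms is therefore at most $(1+C\eta)|\zeta|$.

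*Lower bound.* Take $\varphi=\operatorname{Re}P$. With $\varrho_s$ replaced by $1$, the right side of (10) equals $|\zeta|^2$. We have $|\varrho_s-1|\le2\eta/B^2$ and $|h_\zeta|\le2B|\zeta|$. On the disc $U$ of radius $1+2\eta/B^2$, we also have $|P'|\le2B|\zeta|$. Hence
$$\int\varphi\,d(\mu_{z'}-\mu_z)\ge(1-8\eta)|\zeta|^2.$$
By (A1) on $U$, the left side is at most $e^{2\eta}|\zeta|\,W_2(\mu_z,\mu_{z'})$. ∎

Below, all frequencies are multiples of 3. Then $\mu_z$ has threefold symmetry, so it is centered and $\tilde\Sigma^{\mu_z}=\sigma^2I$. Direct integration gives $\sigma^2=\frac14\big(1+2\sum_kk|z_k|^2\big)$.

### Proof of Theorem 3

*Frequencies.* Let $L\ge2$ and $B=6\cdot5^L$. The number of $\lambda\in\mathbb Z^L$ with $|\lambda|^2\le L$ is at most $e^L(\sum_{j\in\mathbb Z}e^{-j^2})^L\le5^L$. Draw $k_1,\dots,k_L$ independently and uniformly from $\{3,6,\dots,B\}$. A fixed $\lambda\ne0$ satisfies $\lambda\cdot k=0$ with probability at most $1/(2\cdot5^L)$. We can therefore fix $k$ such that
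$$\lambda\ne0,\ \ \lambda\cdot k=0\quad\Longrightarrow\quad|\lambda|^2>L.\tag{11}$$
In particular the $k_j$ are distinct.

*Shapes.* Let $s>0$ be small, and take the largest $L$ with $B^3\sqrt L\,s\le\eta_0$. Then $L$ is comparable to $\log(1/s)$. For $\vartheta\in(\mathbb R/2\pi\mathbb Z)^L$, let $z(\vartheta)$ have coordinate $se^{i\vartheta_j}$ at frequency $k_j$, and zero elsewhere.

Choose $b\in GL(d)$ so that, after conjugation by $b^{-1}$, the circle in $G$ is orthogonal, preserves $\mathbb R^2\times\mathbb R^{d-2}$, and induces all rotations of the first factor. Let $\beta$ be uniform on the unit ball of $\mathbb R^{d-2}$, and set $\nu_\vartheta=b_\sharp(\mu_{z(\vartheta)}\otimes\beta)$. These are uniform measures on convex bodies in a fixed class $\mathcal S_R$. By Lemma 3 and invariance,
$$cs\,|e^{i\vartheta}-e^{i\vartheta'}|\le W_2(\nu_\vartheta,\nu_{\vartheta'})\le Cs\,|e^{i\vartheta}-e^{i\vartheta'}|,\qquad D(\nu_\vartheta,\nu_{\vartheta+\theta k})=0,\tag{12}$$
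where $e^{i\vartheta}\in\mathbb C^L$ is taken coordinatewise.

Cut the torus into finitely many small boxes. Choose $\tilde\nu_\vartheta\in\mathcal C$, constant on each box, with $W_2(\tilde\nu_\vartheta,\nu_\vartheta)\le s$. For clouds this is possible when $CN^{-1/(d+4)}\le s/2$. Indeed, the empirical measure of $N$ samples has mean error at most $CN^{-1/(d+4)}$ [13], and centering it does not increase the error.

*Close pairs.* Take $\vartheta$ and $\theta$ uniform, and $\xi$ uniform on $[-L^{-1/2},L^{-1/2}]^L$, all independent. Put $\vartheta'=\vartheta+\theta k+\xi$. Since $|\xi|\le1$, (12) and Lemma 1 give $D(\tilde\nu_\vartheta,\tilde\nu_{\vartheta'})\le C_1s$. We set $s=\delta/C_1$. The condition on $N$ above then holds for small $\delta$.

*Distant pairs.* Let $\vartheta''$ be uniform and independent of $\vartheta$. Fix $\vartheta$ and a small constant $a>0$, and assume $a\sqrt L\ge1$. If $D(\nu_\vartheta,\nu_{\vartheta''})\le as\sqrt L$, Lemma 1 provides $g$ in a fixed compact subset of $G$ with
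$$W_2(g_\sharp\nu_\vartheta,\nu_{\vartheta''})\le Cas\sqrt L.$$
After enlarging $C$, we may take $g$ in a fixed $s$-net of that subset, of size at most $(C/s)^{d^2}\le e^{C_2L}$.

For each such $g$, (12) shows that the possible vectors $e^{i\vartheta''}$ form a set of diameter at most $t\sqrt L$, with $t=C_3a$. Markov's inequality and $|e^{i\alpha}-1|\ge2|\alpha|/\pi$ on $[-\pi,\pi]$ bound its probability by
$$e^L\Big(\frac1{2\pi}\int_{-\pi}^\pi e^{-|e^{i\alpha}-1|^2/t^2}d\alpha\Big)^L\le(2t)^L.$$
Choose $a$ with $2C_3ae^{C_2}\le1/2$, and then $\delta_0$ small. With probability at least $1/2$,
$$D(\tilde\nu_\vartheta,\tilde\nu_{\vartheta''})\ge as\sqrt L-Cs\ge c\,\delta\sqrt{\log(1/\delta)}.\tag{13}$$

*Comparison.* Let $f(\vartheta)=\Phi(\tilde\nu_\vartheta)$, a step function. The transition from $\vartheta$ to $\vartheta'$ has Fourier multipliers
$$\gamma_\lambda=\mathbf 1_{\{\lambda\cdot k=0\}}\prod_j\operatorname{sinc}(\lambda_j/\sqrt L),\qquad\operatorname{sinc}t=\frac{\sin t}t.$$
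Since $|\operatorname{sinc}t|\le e^{-\min(t^2,1)/6}$, (11) gives $\gamma_\lambda\le e^{-1/6}<6/7$ for $\lambda\ne0$. By Parseval's identity,
$$\mathbb E\|f(\vartheta)-f(\vartheta')\|^2=2\sum_{\lambda\ne0}(1-\gamma_\lambda)\|\hat f(\lambda)\|^2\ge\frac17\,\mathbb E\|f(\vartheta)-f(\vartheta'')\|^2.$$
The smallest descriptor distance among the pairs satisfying (13) is therefore at most $\sqrt{14}<4$ times the largest one among the close pairs. ∎

### Proof of Corollary 1

The first claim follows by applying the assumed bounds to the two pairs of Theorem 3. For the second, take $\delta=N^{-1/(d+5)}$. Bounded values of $N$ are covered by decreasing $c'$. ∎

### Proof of Theorem 4

*Step 1: reduction to the Procrustes distance.* Suppose that $\tilde\Sigma^\mu=\tilde\Sigma^\nu=\sigma^2I$ with $\sigma\in[1/2,1]$, and that $\mu$ is mirror symmetric. Put $\delta=\mathrm{PW}_{SO(2)}(\mu,\nu)$. We claim that
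$$D(\mu,\nu)^2=\kappa_\sigma\delta^2+O(\delta^4),\tag{14}$$
with $\kappa_\sigma>0$ continuous in $\sigma$. For $\mathrm{PW}_G$, mirror symmetry gives $D=\delta$.

For $\mathrm{GW}_{(m)}$, take a coupling $(X,Y)$. Rotate $X$ and $Y$ separately so that $\mathbb EXY^T=\sigma^2\operatorname{diag}(c_1,c_2)$ with $1\ge c_1\ge|c_2|$. Let $\alpha_{\mathbf i}$ be the coefficients of $m$, and let $n(m)$ be its degree. The Procrustes and multilinear costs of the coupling are
$$p=2\sigma^2(2-c_1-c_2),\qquad q=2\sum_m\sigma^{2n(m)}\sum_{\mathbf i}\alpha_{\mathbf i}^2\Big(1-\prod_jc_{i_j}\Big).$$
Reflecting $X$ by the symmetry of $\mu$ changes the sign of $c_2$. Replacing $c_2$ by $|c_2|$ increases neither cost, so we may assume $c_2\ge0$.

For $t=\sum_j(1-c_{i_j})$, we then have
$$\max\big(t/n(m),\,t-t^2\big)\le1-\prod_jc_{i_j}\le t.$$
Invariance under a quarter turn shows that $\alpha_{\mathbf i}^2$ is unchanged when the indices 1 and 2 are exchanged. With $\kappa_\sigma=\frac12\sum_mn(m)\,\sigma^{2n(m)-2}\|m\|_F^2$, this yields
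$$\max(cp,\ \kappa_\sigma p-Cp^2)\le q\le\kappa_\sigma p.$$
Thus $D^2\le\kappa_\sigma\delta^2$, and a coupling optimal for $D$ has $\delta^2\le p\le C\delta^2$. This proves (14).

*Step 2: encoding a metric.* Number the edges of the complete graph on $\{1,\dots,n\}$ as $e=1,2,\dots$, and let $k_e=3Q^e$ for an integer $Q\ge3$. The frequencies $k_e$, $2k_e$ and $\sum_{e\ni l}k_e$, where $l$ is a vertex, are all distinct by uniqueness of expansions in base $Q$.

Put $\epsilon_{i,e}=-1$ if $e=\{1,i\}$, and $\epsilon_{i,e}=1$ otherwise. Let $z^{(i)}$ have coordinate $\frac12\epsilon_{i,e}\sqrt{M_e}$ at frequency $k_e$, a large constant $A$ at the other frequencies listed, and zero elsewhere. Then $|U_\theta z^{(i)}-z^{(j)}|^2=E_{ij}(\theta k)$, where
$$E_{ij}(\vartheta)=\sum_e\frac{M_e}4\big|\epsilon_{i,e}\exp(\mathrm i\vartheta_e)-\epsilon_{j,e}\big|^2+A^2\Big(\sum_e|\exp(2\mathrm i\vartheta_e)-1|^2+\sum_l\Big|\exp\Big(\mathrm i\sum_{e\ni l}\vartheta_e\Big)-1\Big|^2\Big).$$

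The penalty vanishes exactly when $\vartheta=\pi\mathbf 1_S$ for an edge set $S$ with all degrees even. At these points, the first sum runs through the weights of the edge sets whose odd-degree vertices are $i$ and $j$. These are the classical joins of [11]. Each contains a path from $i$ to $j$, and the single edge $\{i,j\}$ is one of them, so the least weight is $M_{ij}$. By compactness of the torus, $\min E_{ij}\to M_{ij}$ as $A\to\infty$. The convergence is uniform for bounded $M$, since the first sum is then uniformly Lipschitz in $\vartheta$.

The curve $\theta\mapsto\theta k$ passes within $\pi/(Q-1)$ of any point, in every coordinate. To see this, adjust $\theta$ successively by at most $\pi/k_e$ to match coordinate $e$. The later adjustments move that coordinate by at most $\pi\sum_{j\ge1}Q^{-j}$. Taking $A$ large and then $Q$ large therefore makes $\min_\theta|U_\theta z^{(i)}-z^{(j)}|^2$ uniformly close to $M_{ij}$.

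*Step 3: exact equality.* Let $\mu_i=\mu_{sz^{(i)}}$. The coefficients are real and their moduli do not depend on $i$, so Step 1 applies. By Lemma 3 and (14),
$$f_{ij}(M):=\frac{D(\mu_i,\mu_j)^2}{\kappa_{1/2}\,s^2}\longrightarrow\min_\theta|U_\theta z^{(i)}-z^{(j)}|^2\qquad(s\to0),$$
uniformly for bounded $M$.

Let $M^0$ be the given strict metric. Some closed cube of radius $\beta>0$ around $M^0$ consists of metrics. Choose $A$, $Q$ and $s$, in this order, so that $\|f(M)-M\|_\infty\le\beta$ on the cube. The map $f$ is continuous by Lemmas 1 and 3. By Brouwer's theorem, $M\mapsto M^0+M-f(M)$ has a fixed point in the cube, and there $f(M)=M^0$. If $s$ was chosen small enough, the remaining assertions follow from Lemma 3 and the bounds on $h_z$ in its proof. ∎

### Proof of Corollary 2

Suppose that such a map exists. By Theorem 4 and the density of strict metrics, the square root of every finite metric embeds in a rescaled copy of the target, with uniformly bounded distortion. Taking ultralimits embeds the square root of any metric space bi-Lipschitzly into a space of the same class. This is a coarse embedding of that metric space. However, $\ell_\infty$ embeds coarsely in no Banach space of non-trivial type [21], and some metric space embeds coarsely in no CAT(0) space [12]. ∎
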